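# LOGARITHMIC-DEGREE KERNELS FOR TROPICAL SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what degree a tropical polynomial kernel needs in order to separate arbitrary data. Consider $p$ points in dimension $d$, whose diameter is $\kappa$ times the gap between classes. We prove that degree $O(\kappa\log p)$ always suffices when negative exponents are allowed, whatever the dimension and the number of classes. For $p\ge\kappa^2$, the worst-case degree is $\Theta(\kappa\min(d,\log p))$, and we also determine the worst-case margin up to an absolute constant. With nonnegative exponents only, the worst-case degree jumps to $\Theta(\min(p,\kappa d))$. A classifier of logarithmic degree can be computed in polynomially many operations, without building the feature space. Finally, we deduce a dimension-free bound for approximating Lipschitz functions by tropical rational functions, and we identify the limiting margin at large degree as the least drift of a Markov chain on the data.

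## 1. Introduction

In max-plus algebra, a monomial is an affine function with integer slope, and a polynomial is a finite maximum of monomials. Boïté and Molfessis [3] turn tropical support vector machines [7] into polynomial classifiers through the following embedding.

**Definition 1.** A finite set $\mathcal A\subset\mathbb Z^d$ defines the *Veronese embedding* $x\mapsto(\langle\alpha,x\rangle)_{\alpha\in\mathcal A}$. An *apex* $a\in\mathbb R^{\mathcal A}$ then defines the monomials
$$m_\alpha(x):=\langle\alpha,x\rangle-a_\alpha .$$
The *positive* and *signed kernels of degree* $s$ are respectively
$$\mathcal A_s:=\Big\{\alpha\in\mathbb N^d,\ \sum_i\alpha_i=s\Big\},\qquad \mathcal B_s:=\{\alpha\in\mathbb Z^d,\ \|\alpha\|_1\le s\}.$$

The experiments of [3] use $\mathcal A_s$. Using $\mathcal B_s$ amounts to applying $\mathcal A_s$ to the features $(x,-x,0)$.

**Definition 2.** A *dataset* consists of distinct points $x_1,\dots,x_p\in\mathbb R^d$ with labels $y_1,\dots,y_p\in[n]$, not all equal. We say that $\mathcal A$ *separates it with a margin of at least* $\nu>0$ if there are an apex and a partition $\mathcal A=I^1\sqcup\dots\sqcup I^n$ such that
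$$\forall j\in[p],\qquad \max_{\alpha\in I^{y_j}}m_\alpha(x_j)\ \ge\ \nu+\max_{\alpha\notin I^{y_j}}m_\alpha(x_j).$$
This is the margin of [3], measured in $\mathbb R^{\mathcal A}$. We say that $\mathcal A$ *separates* the dataset when this holds for some $\nu>0$.

**Definition 3.** The *diameter*, *gap* and *aspect ratio* of a dataset are
$$R:=\max_{j,k}\|x_j-x_k\|_\infty,\qquad \delta:=\min_{y_j\ne y_k}\|x_j-x_k\|_\infty,\qquad \kappa:=R/\delta .$$

**The degree problem.** In [3], the degree $s$ is a hyperparameter, and the size of $\mathcal A_s$ quickly stops the computations. We want to know how large $s$ must be, what margin it buys, and whether the monomials have to be enumerated. Logarithms are natural unless a base is shown.

**Theorem 4.**

1. *Given a dataset, let $s_0:=\min\{p,\ 2\kappa d,\ 80\kappa\log 2p\}$. For every $s\ge s_0$, the kernel $\mathcal B_s$ separates it with a margin of at least $\lfloor s/s_0\rfloor\,\delta/2$.*
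2. *Let $\kappa\ge4$, $p\ge2\kappa$, $d\ge1$ and $h:=\min\{d,\lfloor\log_2(p/\kappa)\rfloor\}$. There is a binary dataset of at most $p$ points in $\mathbb R^d$, of aspect ratio at most $\kappa$, for which separation by $\mathcal B_s$ with margin $\nu$ forces*
$$s\ge\frac{\kappa h}{12}\qquad\text{and}\qquad \nu\le\frac{3s\delta}{\kappa h}.$$
3. *For every dataset, a classifier with at most $p$ monomials, degree at most $400\kappa\log 2p$ and margin at least $\delta/2$ can be computed with a number of arithmetic operations, comparisons, exponentials and logarithms that is polynomial in $p$ and $d$.*

For $p\ge\kappa^2\ge16$, the worst-case degree is therefore of order $\kappa\min(d,\log p)$. Beyond that degree, the worst-case margin is of order $s\delta/(\kappa\min(d,\log p))$. The bounds also match when $p\ge\kappa^{1+c}$ for a fixed $c>0$. When $p=O(\kappa)$, the worst-case degree is of order $p$, as one sees by applying (2) with $\min(\kappa,p/2)$ in place of $\kappa$. We do not determine the exact order in the remaining window $\kappa\ll p\le\kappa^{1+o(1)}$.

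*Remark 5.* The first two terms of $s_0$ are elementary. Degree $\kappa d$ for points of a grid follows from the tropical combinatorial Nullstellensatz of Grigoriev and Podolskii [9]. Siahkamari et al. [11] interpolate arbitrary data using tangents to a Euclidean paraboloid, whose slopes can also have $\ell_1$ norm proportional to $d$. For Boolean data, degree $\log_2p$ follows from Blum's conversion of decision trees into decision lists [2]. To our knowledge, the bound $\kappa\log p$ for real data and its sharpness are new, as is the margin bound even when real exponents are allowed.

## 2. Separation at Logarithmic Degree

Translating the data only changes the apex, so we assume in this section that they lie in $[-R/2,R/2]^d$. We write $E:=\{\pm e_1,\dots,\pm e_d\}$.

**2.1. Lifting a point cloud.** We first show that one monomial per point is enough.

**Lemma 6.** *$\mathcal A$ separates a dataset with a margin of at least $\nu>0$ if and only if there are functions $f_j=\langle\alpha_j,\cdot\rangle-c_j$, with $\alpha_j\in\mathcal A$, such that*
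$$f_k(x_k)-f_j(x_k)\ge\nu\qquad\text{whenever }y_j\ne y_k. \tag{2.1}$$

*Proof.* Given a separation, take for $f_j$ a monomial that is maximal at $x_j$. Its exponent lies in $I^{y_j}$, which gives (2.1).

Conversely, assume (2.1). If $y_j\ne y_k$, then $f_k-f_j$ is positive at $x_k$ and negative at $x_j$, so $\alpha_j\neq\alpha_k$. We can therefore put $\alpha_j$ in $I^{y_j}$, with apex coordinate $\min\{c_l,\ \alpha_l=\alpha_j\}$. The other exponents receive arbitrary classes and sufficiently large apex coordinates. □

**Definition 7.** An *$\varepsilon$-lift of degree $s$* of $x_1,\dots,x_p$ is a family $f_j=\langle\alpha_j,\cdot\rangle-c_j$, with $\alpha_j\in\mathbb Z^d$ and $\|\alpha_j\|_1\le s$, such that
$$\forall j,k\in[p],\qquad f_k(x_k)-f_j(x_k)\ge\|x_k-x_j\|_\infty-\varepsilon .$$

A lift does not depend on the labels. Multiplying a $\delta/2$-lift of degree $s_0$ by $\lfloor s/s_0\rfloor$ and applying Lemma 6 gives the conclusion of Theorem 4(1). Most of our lifts come from an apex defined on all of $\mathbb Z^d$.

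**Lemma 8.** *Let $a:\mathbb Z^d\to\mathbb R$ satisfy $a_{\alpha+e}+a_{\alpha-e}-2a_\alpha\le\varepsilon$ for all $\alpha\in\mathbb Z^d$ and $e\in E$. For all $x,x'\in\mathbb R^d$ and all $\alpha$, there is $e\in E$ such that*
$$\big[m_{\alpha+e}(x')-m_\alpha(x')\big]+\big[m_{\alpha-e}(x)-m_\alpha(x)\big]\ge\|x'-x\|_\infty-\varepsilon. \tag{2.2}$$
*In particular, if $m_\alpha$ is maximal at $x$ and $m_{\alpha'}$ is maximal at $x'$ among all monomials, then*
$$m_{\alpha'}(x')-m_\alpha(x')\ge\|x'-x\|_\infty-\varepsilon. \tag{2.3}$$

*Proof.* The left side of (2.2) equals $\langle e,x'-x\rangle-(a_{\alpha+e}+a_{\alpha-e}-2a_\alpha)$. Choose $e$ with $\langle e,x'-x\rangle=\|x'-x\|_\infty$. Under the maximality assumptions, the first bracket is at most $m_{\alpha'}(x')-m_\alpha(x')$ and the second is nonpositive. □

**Proposition 9.** *Every dataset has a $0$-lift of degree $p-1$ and a $\delta/2$-lift of degree $2\kappa d$.*

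*Proof.* Let $\varphi(x):=\sum_l\|x-x_l\|_\infty$. At $x_j$, choose a subgradient in $E$ for each term $l\ne j$, and let $\alpha_j$ be their sum. Then $f_j(x):=\varphi(x_j)+\langle\alpha_j,x-x_j\rangle$ satisfies $\varphi(x)\ge f_j(x)+\|x-x_j\|_\infty$. Evaluating at $x_k$ gives the first lift.

For the second, apply Lemma 8 to $a_\alpha=\varepsilon\|\alpha\|_2^2/2$. A maximal monomial at $x_j$ is obtained by rounding each coordinate of $x_j/\varepsilon$ to a nearest integer. For $\varepsilon=\delta/2$, these integers have absolute value at most $\kappa+1/2\le2\kappa$. □

**2.2. A paraboloid adapted to the data.** The factor $d$ above comes from the Euclidean paraboloid. We replace it by a convex function chosen to have small slopes at the data points.

For a nonzero, finitely supported positive measure $\pi$ on $[-R,R]^d$, we define
$$\Lambda_\pi(\theta):=\log\sum_z\pi(z)e^{\langle\theta,z\rangle},\qquad \Lambda_\pi^*(x):=\sup_{\theta\in\mathbb R^d}\big(\langle\theta,x\rangle-\Lambda_\pi(\theta)\big).$$
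The Hessian of $\Lambda_\pi$ is the covariance matrix of a probability measure with the same support as $\pi$. Hence $\Lambda_\pi$ is convex and
$$\partial_i^2\Lambda_\pi\le R^2\qquad\text{for all } i\in[d]. \tag{2.4}$$

**Lemma 10.** *Let $x_1,\dots,x_p\in[-R/2,R/2]^d$. There are a probability measure $\pi$ on $\Omega:=\{-R,R\}^d$ and vectors $\theta_1,\dots,\theta_p$ such that*
$$\nabla\Lambda_\pi(\theta_j)=x_j\qquad\text{and}\qquad\|\theta_j\|_1\le\frac{2\log 2p}{R}.$$

*Proof.* Let $\pi\in(0,\infty)^\Omega$. Then $\Lambda_\pi(\theta)\ge R\|\theta\|_1+\log\min\pi$, and the Hessian of $\Lambda_\pi$ is positive definite. The supremum defining $\Lambda^*_\pi(x_j)$ is thus attained at a unique point $\theta_j$. It satisfies $\nabla\Lambda_\pi(\theta_j)=x_j$, and depends smoothly on $\pi$ by the implicit function theorem. Therefore
$$F(\pi):=\frac1p\sum_j\Lambda_\pi^*(x_j)$$
is differentiable, with $\partial F/\partial\pi(z)=-G(z)$, where
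$$G(z):=\frac1p\sum_je^{\langle\theta_j,z\rangle-\Lambda_\pi(\theta_j)}.$$
By definition of $\Lambda_\pi$, we have $\sum_z\pi(z)G(z)=1$.

Now minimize $F$ over the compact set of measures $\pi=(\pi_0+\omega)/2$, where $\pi_0$ is the uniform probability and $\omega$ is any probability on $\Omega$. At a minimizer, $\omega$ is supported where $G$ is maximal, since otherwise moving some of its mass would decrease $F$. Hence
$$\tfrac12\max G=\tfrac12\sum_z\omega(z)G(z)\le\sum_z\pi(z)G(z)=1 .$$
Keeping a single term of $G$, we get
$$\forall j\in[p],\ \forall z\in\Omega,\qquad\langle\theta_j,z\rangle-\Lambda_\pi(\theta_j)\le\log 2p .$$
On the other hand, $\langle\theta_j,x_j\rangle-\Lambda_\pi(\theta_j)=\Lambda^*_\pi(x_j)\ge-\Lambda_\pi(0)=0$. Subtract, and give $z$ the signs of $\theta_j$:
$$\frac R2\|\theta_j\|_1\le\langle\theta_j,z-x_j\rangle\le\log 2p.\qquad\square$$

*Remark 11.* Minimizing $F$ amounts to rounding a random data point to a vertex of the cube, without bias, while revealing as little information about it as possible. The optimality condition on $G$ is classical in rate-distortion theory [1], and least informative unbiased channels appear in work on privacy [6]. Here the optimality condition is used to bound slopes.

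**2.3. From real slopes to integer exponents.** Rounding the slopes coordinate by coordinate could bring back the dimension. We add an $\ell_1$ penalty to the apex instead. Given $t>0$ and a measure $\pi$, we set
$$\eta:=\frac{2t}{R^2},\qquad S(\alpha):=\frac1\eta\Lambda_\pi(\eta\alpha),\qquad a_\alpha:=S(\alpha)+3t\|\alpha\|_1. \tag{2.5}$$
By (2.4), $\partial_i^2S\le2t$. This apex therefore satisfies the assumption of Lemma 8 with $\varepsilon=2t+6t=8t$.

**Lemma 12.** *Let $\alpha\in\mathbb Z^d$ and $x\in\mathbb R^d$ satisfy $m_{\alpha+e}(x)\le m_\alpha(x)+t$ for all $e\in E$. Then $w:=x-\nabla S(\alpha)$ satisfies*
$$\|w\|_\infty\le5t\qquad\text{and}\qquad\langle\alpha,w\rangle\ge t\|\alpha\|_1 .$$

*Proof.* Taylor's formula gives $S(\alpha+e)\le S(\alpha)+\langle e,\nabla S(\alpha)\rangle+t$. Together with the assumption, this yields
$$\langle e,w\rangle\le2t+3t\big(\|\alpha+e\|_1-\|\alpha\|_1\big).$$
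The right side is always at most $5t$. If $\alpha_i\ne0$ and $e=-\operatorname{sgn}(\alpha_i)e_i$, it equals $-t$, because $\alpha_i$ is an integer. Thus $\alpha_iw_i\ge t|\alpha_i|$ for all $i$. □

**Proposition 13.** *Let $\pi$ be given by Lemma 10, and $a$ by (2.5). If $\|x-x_j\|_\infty\le t$ for some $j$, then $\alpha\mapsto m_\alpha(x)$ attains its maximum on $\mathbb Z^d$, and every maximizer satisfies*
$$\|\alpha\|_1\le\frac{5R}{t}\log 2p .$$

*Proof.* We have $m_\alpha(x)\le\eta^{-1}\Lambda_\pi^*(x_j)-2t\|\alpha\|_1$, so the maximum is attained. The vector $\beta:=\theta_j/\eta$ satisfies $\nabla S(\beta)=x_j$ and $\|\beta\|_1\le(R/t)\log 2p$.

Let $\alpha$ be a maximizer. For $e\in E$,
$$m_{\alpha+e}(x_j)-m_\alpha(x_j)\le\langle e,x_j-x\rangle\le t,$$
so Lemma 12 applies at $x_j$, with $w=\nabla S(\beta)-\nabla S(\alpha)$. As $S$ is convex, $\langle\beta-\alpha,w\rangle\ge0$. Hence
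$$t\|\alpha\|_1\le\langle\alpha,w\rangle\le\langle\beta,w\rangle\le5t\|\beta\|_1.\qquad\square$$

*Proof of Theorem 4(1).* Take $t=\delta/16$, and choose a maximal monomial at each $x_j$. By (2.3) and Proposition 13, these monomials form a $\delta/2$-lift of degree $80\kappa\log 2p$. Proposition 9 provides the other two terms of $s_0$. □

*Remark 14.* It is enough to apply Lemma 10 to a $\delta/16$-net of the data. In the term $\log 2p$, the number of points can thus be replaced by the size of such a net.

**2.4. Trees are hard to separate.** Dyadic trees are the classical obstruction to uniform convexity [10] and to approximation by differences of convex functions [4]. We subdivide their edges so that the integrality of exponents comes into play.

**Definition 15.** For integers $\ell,h\ge1$, let $T_{\ell,h}\subset\mathbb Z^h$ be the set of points
$$(\sigma_1\ell,\dots,\sigma_{i-1}\ell,\,r,\,0,\dots,0),\qquad i\in[h],\quad\sigma\in\{\pm1\}^{i-1},\quad|r|\le\ell,$$
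labelled by the parity of the sum of their coordinates. Fixing $i$ and $\sigma$ gives a *segment of level $i$*.

For $i<h$, both ends of a segment of level $i$ are centers of segments of level $i+1$. The dataset has $1+2\ell(2^h-1)$ points, gap $1$ and diameter $2\ell$.

**Proposition 16.** *If $\mathcal B_s$ separates $T_{\ell,h}$ with a margin of at least $\nu>0$, then*
$$s\ge h\max\Big\{\frac{\ell-1}{2},\ \nu\ell\Big\}.$$

*Proof.* Let $\varphi:=\max_\alpha m_\alpha$, and choose a maximal monomial at each data point. Consider a segment $\{c+re_i,\ |r|\le\ell\}$. Let $u_r$ be the $i$-th coordinate of the exponent chosen at $c+re_i$, and let
$$\Delta_r:=\varphi(c+(r+1)e_i)-\varphi(c+re_i).$$
Consecutive points have different labels, so (2.1) gives
$$u_r+\nu\le\Delta_r\le u_{r+1}-\nu. \tag{2.6}$$
The $u_r$ are integers, hence $u_{r+1}-u_r\ge\max(1,2\nu)$. For $0\le r<\ell$, it follows that
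$$\Delta_r-\Delta_{r-\ell}\ge u_r-u_{r-\ell+1}+2\nu\ge\max(\ell-1,2\nu\ell)=:b .$$
Summing over $r$,
$$\varphi(c+\ell e_i)+\varphi(c-\ell e_i)-2\varphi(c)\ge\ell b .$$
At one end of the segment, $\varphi$ is therefore at least $\varphi(c)+\ell b/2$.

Starting from $0$ and following such ends through the $h$ levels, we reach $z\in\{\pm\ell\}^h$ with $\varphi(z)-\varphi(0)\ge h\ell b/2$. But $\varphi$ is $s$-Lipschitz for the sup norm, so $\varphi(z)-\varphi(0)\le s\ell$. □

*Proof of Theorem 4(2).* Take $\ell=\lfloor\kappa/2\rfloor\ge2$, and pad $T_{\ell,h}$ with zero coordinates. It has at most $\kappa2^h\le p$ points and aspect ratio $2\ell\le\kappa$. Since $\kappa<2\ell+2\le\min\{3\ell,6(\ell-1)\}$, Proposition 16 gives both bounds. □

**2.5. Training without the feature space.** Lemma 10 optimizes over $2^d$ weights, and $\mathcal B_s$ is itself large. The following procedure avoids both, by building $\pi$ one atom at a time. We set
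$$t:=\frac{\delta}{20},\qquad M:=\frac{R}{10t}=2\kappa,\qquad N:=p(M+2),\qquad s:=\frac{10R}{t}\log N=200\kappa\log N .$$
We maintain a multiset $Z\subset[-R,R]^d$, initially $\{x_1,\dots,x_p\}$. The function $S$ and the monomials are given by (2.5), where $\pi$ is the counting measure of $Z$.

1. Set $\alpha_1=\dots=\alpha_p=0$. While there are $j,k\in[p]$ and $e\in E$ with $m_{\alpha_j+e}(x_k)>m_{\alpha_k}(x_k)+t$, replace $\alpha_k$ by $\alpha_j+e$.
2. If $\|\alpha_j\|_1\le s$ for all $j$, return $(m_{\alpha_j})_{j\in[p]}$. Otherwise, choose $j$ with $\|\alpha_j\|_1>s$, insert $z:=x_j+M\big(x_j-\nabla S(\alpha_j)\big)$ into $Z$, and go back to step 1.

**Proposition 17.** *The procedure returns a $\delta/2$-lift of degree $s$ after at most $pM$ insertions. Each run of step 1 makes at most $200p\kappa^2\log N$ replacements.*

*Proof.* Let $S^*$ be the convex conjugate of $S$. It is at least $-\eta^{-1}\log|Z|$ everywhere, it is nonpositive on $Z$, and it can only decrease when $Z$ grows.

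In step 1, the quantity $m_{\alpha_k}(x_k)$ starts at $-\eta^{-1}\log|Z|$ and stays at most $S^*(x_k)\le0$. It gains more than $t$ at each replacement of $\alpha_k$. The number of replacements is thus at most $p\log|Z|/(\eta t)=200p\kappa^2\log|Z|$.

When step 1 stops, inequality (2.2), with $\alpha=\alpha_j$, $x=x_j$ and $x'=x_k$, gives
$$m_{\alpha_k}(x_k)-m_{\alpha_j}(x_k)+2t\ge\|x_k-x_j\|_\infty-8t .$$
As $10t=\delta/2$, the monomials form a $\delta/2$-lift. Moreover, Lemma 12 applies to each pair $(\alpha_j,x_j)$. In particular, any inserted point satisfies $\|z\|_\infty\le R/2+5tM=R$.

Consider an insertion after which $|Z|\le N$, and let $x':=\nabla S(\alpha_j)$. By Lemma 12,
$$S^*(x')=\langle\alpha_j,x'\rangle-S(\alpha_j)\le S^*(x_j)-t\|\alpha_j\|_1\le S^*(x_j)-10R\log N .$$
We have $x_j=(Mx'+z)/(M+1)$ and $\eta^{-1}=5RM$. The new conjugate is convex and nonpositive at $z$, so
$$S^*_{\rm new}(x_j)\le\frac{M}{M+1}S^*(x')\le S^*(x')+\frac{\log N}{\eta M}\le S^*(x_j)-5R\log N .$$
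While $|Z|\le N$, the value $S^*(x_j)$ remains in $[-5RM\log N,0]$. Each index $j$ is therefore chosen at most $M$ times during that period. After $\lfloor pM\rfloor+1$ insertions we would still have $|Z|\le N$, and some index would have been chosen more than $M$ times. Hence there are at most $pM$ insertions. □

*Proof of Theorem 4(3).* If $\kappa\ge p$, use the first lift of Proposition 9. Otherwise $N\le4p^2$, so $s\le400\kappa\log 2p$, and the counts in Proposition 17 are polynomial in $p$. Each replacement examines $2dp^2$ triples, and evaluating $S$ or $\nabla S$ takes $O(Nd)$ operations. Lemma 6 turns the lift into a classifier, from which the unused monomials are omitted. □

*Remark 18.* The procedure meets the worst-case guarantee, but need not maximize the margin on a given dataset. The eigenvector method of [3] can afterwards be run on the selected exponents, in dimension at most $p$, to optimize their apex.

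## 3. Further Topics

**3.1. The cost of nonnegative exponents.** A classifier with exponents in $\mathcal A_s$ does not change when a constant is added to all coordinates. The relevant distance is then the tropical one, given by $\|u\|_H:=\max u-\min u$. We write $R_H,\delta_H,\kappa_H$ for the corresponding quantities, and assume $\delta_H>0$.

**Proposition 19.**

1. *The difference set $\mathcal A_s-\mathcal A_s$ separates every dataset as soon as $s\ge80\kappa_H\log 2p$.*
2. *$\mathcal A_s$ separates every dataset as soon as $s\ge\min\{p,4\kappa_Hd\}$.*
3. *For all $\kappa\ge2$, $d\ge2$ and $p\ge3$, there is a binary dataset of at most $p$ points in $\mathbb R^d$, with $\kappa_H\le\kappa$, that $\mathcal A_s$ separates only if $s\ge\frac14\min\{p,\kappa d\}$.*

*Proof.* (1) The map $x\mapsto(x_i-x_l)_{i,l\in[d]}$ sends the tropical norm to the sup norm. Take a $\delta_H/2$-lift of degree $80\kappa_H\log2p$ of the image. Its exponents pull back to sums of at most $s$ vectors $e_i-e_l$, which belong to $\mathcal A_s-\mathcal A_s$. Lemma 6 concludes.

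(2) Adding $e_1$ to all exponents raises the degree and preserves separation. For $s=p$, we use the tropical Fermat–Weber function $\varphi(x):=\sum_l\max(x-x_l)$, see [5]. At $x_j$, choose a standard basis vector as a subgradient of each term, taking $e_1$ for the term $l=j$. Their sum $\alpha_j$ lies in $\mathcal A_p$. With $u=x_k-x_j$,
$$\varphi(x_k)\ge\varphi(x_j)+\langle\alpha_j,u\rangle+\max u-u_1 .$$
Let $L(u):=\frac1d\sum_iu_i-u_1$ and $f_j(x):=\varphi(x_j)-L(x_j)+\langle\alpha_j,x-x_j\rangle$. Then
$$f_k(x_k)-f_j(x_k)\ge\max u-\frac1d\sum_iu_i,$$
which is positive when $y_j\ne y_k$.

For the other bound, translate the features $(x_i-x_d)_{i<d}$ into $[0,R_H]^{d-1}$. Their gap in sup norm is at least $\delta_H/2$. The rounding construction of Proposition 9, with $\varepsilon=\delta_H/3$, separates them with nonnegative exponents of sum at most $4\kappa_Hd$. Adding $sx_d$ to every monomial puts the exponents in $\mathcal A_s$.

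(3) In $\mathbb R^h$, with $h\ge2$, take the points $-re_i$ for $0\le r\le\ell$ and $i\in[h]$, labelled by the parity of $r$. There are $h\ell+1$ of them, and $\kappa_H=2\ell$. As in (2.6), the $i$-th coordinate of a maximal exponent increases strictly at each step from $-\ell e_i$ to $0$. It starts nonnegative, so a maximal exponent at $0$ has all its coordinates at least $\ell$. Thus $s\ge h\ell$.

Repeating the last coordinate embeds this dataset in $\mathbb R^d$, without changing the distances or the available monomials. Take $h=\min\{d,p-1\}$ and $\ell=\min\{\lfloor\kappa/2\rfloor,\lfloor(p-1)/h\rfloor\}$. If $\ell$ equals the second term, then $h\ell\ge(p-1)/2\ge p/4$. Otherwise $h=d$ and $h\ell\ge\kappa d/4$. □

**Example 20.** Separating the origin from $-e_1,\dots,-e_d$ requires $s\ge d$ with $\mathcal A_s$, whereas $\mathcal B_1$ suffices. More generally, at bounded aspect ratio and in high dimension, allowing negative exponents lowers the worst-case degree from linear to logarithmic in $p$.

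**3.2. Approximation by tropical rational functions.** Differences of tropical polynomials are the functions computed by ReLU networks with integer weights [12]. The degree they need in order to approximate a Lipschitz function is controlled by the metric entropy of its domain.

**Theorem 21.** *Equip $\mathbb R^d$ with the sup norm. Let $K\subset\mathbb R^d$ have diameter $R>0$ and be covered by $p$ balls of radius $\varepsilon/8$ centered in $K$. For every $1$-Lipschitz $g:K\to\mathbb R$, there are tropical polynomials $P,Q$, with exponents of $\ell_1$ norm at most $40(R/\varepsilon)\log 2p$, such that $|g-(P-Q)|\le\varepsilon$ on $K$.*

*Proof.* Translate $K$ into $[-R/2,R/2]^d$, and apply Proposition 13 to the centers, with $t=\varepsilon/8$. Let $\mathcal A$ be the set of exponents that are maximal at some point of $K$. They satisfy the stated bound. For $\alpha\in\mathcal A$, choose such a point $\xi_\alpha$, and set
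$$Q:=\max_{\alpha\in\mathcal A}m_\alpha,\qquad P:=\max_{\alpha\in\mathcal A}\big(m_\alpha+g(\xi_\alpha)\big).$$
For $x\in K$, inequality (2.3) gives
$$Q(x)-m_\alpha(x)\ge\|x-\xi_\alpha\|_\infty-\varepsilon\ge|g(x)-g(\xi_\alpha)|-\varepsilon .$$
Hence $P(x)\le Q(x)+g(x)+\varepsilon$. When $\alpha$ is maximal at $x$, the left side vanishes, so $P(x)\ge Q(x)+g(x)-\varepsilon$. □

*Remark 22.* The order of this bound is optimal. Let $g$ be the $\{0,1\}$-valued label on $T_{\ell,h}$, let $\varepsilon=1/4$, and let $P,Q$ be any convex $s$-Lipschitz functions with $|g-(P-Q)|\le\varepsilon$ on $T_{\ell,h}$. Along each segment, the second differences of $P-Q$ are at least $1$ in absolute value, so those of $P+Q$ are at least $1$. Climbing the tree as in Proposition 16 gives $2s\ell\ge h\ell^2/2$, that is, $s\ge h\ell/4$.

*Remark 23.* Given a finite subset of any normed space, norming functionals of its differences define a linear contraction into some $(\mathbb R^d,\|\cdot\|_\infty)$ that is isometric on the subset. So on $p$ points of any normed space, every $1$-Lipschitz function is within $\varepsilon$ of a difference of convex functions with Lipschitz constant $40(R/\varepsilon)\log 2p$. Cepedello Boiso [4] showed that approximating all Lipschitz functions on whole balls, by differences of bounded convex functions, is possible only in superreflexive spaces. Theorem 21 gives the worst-case cost on finite sets, with no assumption on the space.

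**3.3. Non-roots of sparse polynomials.** A *non-root* of a tropical polynomial is a point where exactly one monomial is maximal. If the exponents lie in $\{0,\dots,D\}^d$, there is a non-root in the same grid [9, Theorem 5], hence one of $\ell_1$ norm at most $Dd$. Exchanging the roles of points and exponents removes the dimension.

**Corollary 24.** *A tropical polynomial with $p\ge2$ monomials, whose exponents lie in $\{0,\dots,D\}^d$, has a non-root $\alpha\in\mathbb Z^d$ with $\|\alpha\|_1\le80D\log 2p$.*

*Proof.* Write it as $\max_k(\langle\cdot,x_k\rangle-b_k)$. Proposition 13 and (2.3) give a $\frac12$-lift $(f_j)$ of the $x_k$ of degree $80D\log2p$. Choose $j$ maximizing $f_j(x_j)-b_j$. For $k\ne j$,
$$f_j(x_k)-b_k<f_k(x_k)-b_k\le f_j(x_j)-b_j .$$
Thus only the $j$-th monomial is maximal at $\alpha_j$. □

**3.4. The limiting margin.** Let $\mu_s$ be the optimal margin of $\mathcal B_s$ on a dataset, with $\mu_s=0$ if it does not separate. We call *alternating chain* a pair $(\xi_0,\xi_1)$ of random data points having the same law and, almost surely, different labels. It is one step of a stationary Markov chain that always changes class. We define
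$$\mu_\infty:=\min_{\text{alternating chains}}\ \mathbb E\,\big\|\mathbb E[\xi_1\mid\xi_0]-\xi_0\big\|_\infty ,$$
which is a barycentric transport cost in the sense of [8].

**Proposition 25.** *For every dataset and every $s$,*
$$s\mu_\infty-dR\le\mu_s\le s\mu_\infty,\qquad\text{and}\qquad\mu_\infty\ge\frac{\delta^2}{4R\log 2p}.$$
*In particular, $\mu_s/s\to\mu_\infty$.*

*Proof.* Writing $v_j=f_j(x_j)$ in Lemma 6, we get
$$\mu_s=\max_{\alpha_j\in\mathcal B_s,\ v\in\mathbb R^p}\ \min_{y_j\ne y_k}\big(v_k-v_j-\langle\alpha_j,x_k-x_j\rangle\big).$$
Allow real $\alpha_j$ with $\|\alpha_j\|_1\le s$. By linear programming duality, the relaxed value is the minimum, over probabilities $q$ on the pairs $(j,k)$ with $y_j\neq y_k$, of the supremum of the $q$-average of the bracket. The supremum over $v$ is finite only when the two marginals of $q$ agree. The supremum over the $\alpha_j$ is then $s\sum_j\|\sum_kq_{jk}(x_k-x_j)\|_\infty$. The relaxed value is therefore $s\mu_\infty$. Rounding all coordinates of the $\alpha_j$ towards zero loses at most $dR$.

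For the last bound, center the data and take $\pi$ and $\theta_j$ from Lemma 10. Let $r:=\|x_k-x_j\|_\infty=\langle e,x_k-x_j\rangle$, with $e\in E$. Testing $\theta=\theta_j+re/R^2$ in the definition of $\Lambda^*_\pi(x_k)$ and using (2.4) gives
$$\Lambda_\pi^*(x_k)\ge\Lambda_\pi^*(x_j)+\langle\theta_j,x_k-x_j\rangle+\frac{r^2}{2R^2}.$$
Average this over any pair $(\xi_0,\xi_1)$ of data points with equal laws. The terms in $\Lambda^*_\pi$ cancel, leaving
$$\mathbb E\|\xi_1-\xi_0\|_\infty^2\le4R\log(2p)\ \mathbb E\,\big\|\mathbb E[\xi_1\mid\xi_0]-\xi_0\big\|_\infty .$$
For an alternating chain, the left side is at least $\delta^2$. □

**Example 26.** On $T_{\ell,h}$, Proposition 16 gives $\mu_\infty\le1/(h\ell)=2\delta^2/(Rh)$. For fixed $\ell$ and $h\to\infty$, we have $h\sim\log_2p$. The lower bound on $\mu_\infty$ is thus asymptotically optimal up to a factor $8\log2<6$.
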